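# When Is the Newton-Secant Method Superlinear at a Kink?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the nonsmooth terms $g$ for which the unmodified Newton-secant method for $f(x)+g(x)+F(x)\ni0$ in $\mathbb R^n$ converges R-superlinearly for every choice of the other data that makes the solution regular. We assume that $g$ is Lipschitz and semismooth, and that at the solution it has the same Clarke Jacobian as its directional derivative $H$. For equations, the necessary and sufficient condition is $H=L+b\varphi$, with $L$ linear, $b$ a vector and $\varphi$ scalar. For generalized equations whose linearizations have Lipschitz, directionally differentiable local inverses, $\varphi$ must also be convex if mean value divided differences are used, and a weighted $\ell^1$ seminorm if coordinatewise ones are used. Convergence is then five-step Q-superlinear in the first case and three-step Q-superlinear in the second, and neither number can be lowered.

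**Keywords:** Newton-secant method, divided differences, Dennis-Moré theorem, generalized equations, superlinear convergence.

**AMS Subject Classification:** 65H10; 65K15; 49J52; 49M15.

## 1 Introduction

This paper concerns the generalized equation

$$f(x)+g(x)+F(x)\ni0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R^n$ is continuously differentiable, $g:\mathbb R^n\to\mathbb R^n$ is locally Lipschitz, and $F:\mathbb R^n\rightrightarrows\mathbb R^n$ is a multifunction. The choice $F\equiv0$ gives nonsmooth equations, and the normal cone $F=N_K$ of a convex set $K$ gives variational inequalities.

The Newton-secant method differentiates $f$ and replaces the derivative of $g$ by a divided difference:

$$f(x_k)+g(x_k)+\big(f'(x_k)+[x_{k-1},x_k;g]\big)s_k+F(x_{k+1})\ni0, \tag{1.2}$$

where $s_k=x_{k+1}-x_k$ and $k\ge1$. Cătinaş [3], for equations, and Geoffroy and Piétrus [9], for (1.1), proved superlinear convergence when the second order divided differences of $g$ are bounded. That assumption makes $[x,y;g]$ Lipschitz in its nodes, so it forces $g$ to be differentiable.

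Amaral, Santos, Silva and Souza [1] studied the more general scheme

$$f(x_k)+g(x_k)+\big(A_k+[x_{k-1},x_k;g]\big)s_k+F(x_{k+1})\ni0, \tag{1.3}$$

in which $A_k$ approximates $f'(x_k)$. Their Kantorovich theorem admits small kinks and gives a linear rate. Their Dennis-Moré theorem, in the line of [5,7,8], gives a superlinear rate. However, it assumes in effect that $g(x_{k+1})-g(x_k)-[x_{k-1},x_k;g]s_k=o(\|s_k\|)$, which need not hold when the solution lies on a kink.

For a single equation in one unknown, Potra, Qi and Sun [13] proved three-step Q-superlinear convergence of the secant method at a semismooth zero whose one-sided derivatives are both positive or both negative. In several variables, fast convergence at kinks has been obtained for other methods, based on composite structure [13,17], smoothing [4] or piecewise linear subproblems [10]. We know of no result that decides when (1.2) itself is superlinear at a kink in several variables.

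We answer this question for the two standard divided differences. Let $H$ be the directional derivative of $g$ at the solution. Assume that $g$ is semismooth there and has the same Clarke Jacobian as $H$. Then (1.2) converges R-superlinearly for *all* data that make the solution regular (Definition 3) if and only if

$$H(x)=Lx+b\,\varphi(x)$$

for a matrix $L$, a vector $b$, and a scalar function $\varphi$ of the following kind.

| Divided difference | Equations | Generalized equations |
|---|---|---|
| mean value | any $\varphi$ | $\varphi$ convex |
| coordinatewise | any $\varphi$ | $\varphi$ a weighted $\ell^1$ seminorm |
| *Q-superlinear in* | *five steps* | *three steps* |

The size of the kink plays no role. In the cases listed, the method converges locally without any smallness condition. Moreover, the multistep rate for (1.3) follows from the Dennis-Moré condition on $A_k$ alone. In all other cases the convergence can be merely linear, however strongly $f$ dominates $g$. For equations with piecewise smooth $g$ and mean value differences, this failure occurs on open sets of Jacobians and starting points.

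Section 2 contains the definitions and a rigidity result for Lipschitz functions. Section 3 proves sufficiency and Section 4 proves necessity. Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

Norms are Euclidean, $\mathbb B_a$ is the closed ball of radius $a$ about the origin, $x^j$ is the $j$-th coordinate of $x$, and $e_j$ is the $j$-th unit vector. The letters $c$ and $C$ denote positive constants that may change from line to line.

After a translation, and after moving a constant from $g$ to $f$, the solution is $0$ and $g(0)=0$. We write $M=f'(0)$. Throughout, $g$ is Lipschitz near $0$ and directionally differentiable at $0$. Hence $H=g'(0;\cdot)$ is positively homogeneous and Lipschitz on $\mathbb R^n$, and $g(x)=H(x)+o(\|x\|)$.

Let $\partial g$ be the Clarke Jacobian [6]. The map $g$ is *semismooth* at $0$ if $g(x)-Vx=o(\|x\|)$ uniformly in $V\in\partial g(x)$; see [14]. For sufficiency, but not for necessity, we assume

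$$\partial g(0)=\partial H(0). \tag{2.1}$$

A condition of this type appears in [12]. It holds if $g$ is a $C^1$ map plus a piecewise affine map. It also holds if $g=g_0+\Psi\circ h$, where $g_0$ and $h$ are $C^1$, $h(0)=0$, $h'(0)$ is surjective, and $\Psi$ is Lipschitz and positively homogeneous.

**Definition 1.** The *kink rank* of $g$ is the codimension of the subspace $\{w\in\mathbb R^n: w^TH\text{ is linear}\}$.

The kink rank is at most one exactly when $H=L+b\varphi$ with $b\ne0$ and $\varphi$ scalar.

**Definition 2.** We consider two divided differences. Both satisfy $[x,y;g](y-x)=g(y)-g(x)$.

**(M)** The *mean value* difference is $[x,y;g]=\int_0^1V(\tau)\,d\tau$. Here $x_\tau=(1-\tau)x+\tau y$, and $V(\tau)\in\partial g(x_\tau)$ is any measurable selection with $V(\tau)(y-x)=\frac{d}{d\tau}g(x_\tau)$ almost everywhere.

**(C)** The *coordinatewise* difference, used in [1, Example 4], has columns

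$$[x,y;g]e_j=\frac{g(w_j)-g(w_{j-1})}{x^j-y^j},\qquad w_j=(x^1,\dots,x^j,y^{j+1},\dots,y^n).$$

If $x^j=y^j$, the column is any element of $\partial g(w_j)e_j$.

Put $\mathcal D=\partial g(0)$ in case (M), and $\mathcal D=\{D: De_j\in\partial g(0)e_j\text{ for all }j\}$ in case (C). This set is compact and convex, and it contains $\partial g(0)$. The mean value theorem and the upper semicontinuity of $\partial g$ give

$$\operatorname{dist}([x,y;g],\mathcal D)\to0\qquad\text{as }x,y\to0. \tag{2.2}$$

For a matrix $D$, let $G_D(x)=f(0)+(M+D)x+F(x)$.

**Definition 3.** The pair $(f,F)$ is *regular* if $0\in f(0)+F(0)$ and, for every $D\in\mathcal D$, the inverse $G_D^{-1}$ has a single-valued Lipschitz localization around $(0,0)$ that is directionally differentiable at $0$.

Apart from the last requirement, this is Robinson's strong regularity [15], imposed on a set of matrices as in [11]. Directional differentiability is automatic if $F$ is *polyhedral*, that is, if its graph is a finite union of polyhedra. For $F\equiv0$, regularity means that $M+D$ is nonsingular for every $D\in\mathcal D$.

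**Lemma 1.** *If $(f,F)$ is regular, there are $a,a',\kappa>0$ with the following property. Whenever $\operatorname{dist}(D,\mathcal D)\le a'$ and $\|y\|\le a'$, the inclusion $y\in G_D(x)$ has exactly one solution in $\mathbb B_a$, and it satisfies $\|x\|\le\kappa\|y\|$.*

*Proof.* Fix $D_0\in\mathcal D$, and let $S$ be the localization of $G_{D_0}^{-1}$, with Lipschitz constant $\kappa_0>0$. Suppose $\|D-D_0\|<1/(2\kappa_0)$. Near the origin the inclusion reads $x=S(y-(D-D_0)x)$. For every small $a$ and $\|y\|\le a/(2\kappa_0)$, the right-hand side is a contraction of $\mathbb B_a$, and its fixed point satisfies $\|x\|\le2\kappa_0\|y\|$. Finitely many such balls of matrices cover $\mathcal D$. □

The next result shows that a kink rank of at least two is visible on a single line.

**Proposition 1.** *Let $h_1,h_2:\mathbb R^n\to\mathbb R$ be Lipschitz. Suppose that on every line some nontrivial linear combination of $h_1$ and $h_2$ is affine. Then some nontrivial linear combination is affine on $\mathbb R^n$.*

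*Proof.* We first prove the following claim: if $h_2$ is not affine on a line $p+\mathbb R\zeta_0$, then $h_1-\lambda h_2$ is affine near $p$ for some constant $\lambda$.

For $(x,\zeta)$ in a product of small balls around $(p,\zeta_0)$, the function $h_2$ is not affine on $x+\mathbb R\zeta$. Hence

$$h_1(x+t\zeta)=\lambda(x,\zeta)h_2(x+t\zeta)+\alpha(x,\zeta)+t\beta(x,\zeta),\qquad t\in\mathbb R .$$

Cramer's rule at three suitable values of $t$ shows that $\lambda,\alpha,\beta$ are Lipschitz. By the theorems of Rademacher and Fubini, for almost every $(x,\zeta)$ we may apply $t\,\partial_{x^j}-\partial_{\zeta^j}$ to this identity for almost every $t$. This operator annihilates functions of $x+t\zeta$, so

$$(t\lambda_{x^j}-\lambda_{\zeta^j})\,h_2(x+t\zeta)+t^2\beta_{x^j}+t(\alpha_{x^j}-\beta_{\zeta^j})-\alpha_{\zeta^j}=0 .$$

If the first factor were not identically zero, $t\mapsto h_2(x+t\zeta)$ would be a quadratic divided by a polynomial of degree at most one. Being Lipschitz on $\mathbb R$, it would then be affine, which it is not.

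Thus $\lambda$ is constant, $\alpha$ depends only on $x$, $\beta$ depends only on $\zeta$, and $\nabla\alpha(x)=\nabla\beta(\zeta)$ almost everywhere. So $\alpha$ is affine, and $t=0$ gives the claim.

Now assume that $h_2$ is not affine, since otherwise we are done. Choose a line and a point $p$ on it such that the restriction of $h_2$ to the line is not affine in any neighborhood of $p$. By the claim, $h=h_1-\lambda h_2$ is affine near $p$. If $h$ were not affine on some line through $p$, the claim applied to $(h_2,h)$ would make $h_2$ affine near $p$. Hence $h$ is affine near $p$ and on every line through $p$, so it is affine on $\mathbb R^n$. □

*Remark 1.* The global Lipschitz condition matters, since any two quadratic forms have a combination that is affine on a given line. Smooth maps that take lines to plane curves are studied in [18].

## 3 Dennis-Moré theorem

For a sequence generated by (1.3), put

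$$D_k=[x_{k-1},x_k;g],\qquad \delta_k=\frac{\|(A_k-M)s_k\|}{\|s_k\|},$$

with $\delta_k=0$ if $s_k=0$. The Dennis-Moré condition is $\delta_k\to0$.

**Theorem 1.** *Suppose that (2.1) holds, $H=L+b\varphi$ with $b\neq0$, and $(f,F)$ is regular. Assume one of the following.*

*(i) $F\equiv0$. In this case set $m=5$.*

*(ii) Either (M) is used and $\varphi$ is convex, or (C) is used and $\varphi(x)=\sum_jc_j|x^j|$ with all $c_j\ge0$. In this case set $m=3$.*

*Then the following statements hold.*

*a) If a sequence generated by (1.3) converges to $0$ and $\delta_k\to0$, then*

$$\|x_{k+1}\|=O(\|x_k\|),\qquad \|x_{k+m}\|=o(\|x_k\|). \tag{3.1}$$

*In particular, the convergence is R-superlinear: $\|x_k\|^{1/k}\to0$.*

*b) There is $\rho>0$ such that, for $x_0,x_1\in\mathbb B_\rho$ and as long as $\|A_k-M\|\le\rho$, subproblem (1.3) has exactly one solution $x_{k+1}\in\mathbb B_a$, and $\|x_{k+1}\|\le C2^{-k/m}\|x_1\|$.*

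The proof uses two lemmas. Both start from the following form of (1.3), valid for every matrix $D$:

$$G_D(x_{k+1})\ni-\big[f(x_k)-f(0)-Mx_k\big]-(A_k-M)s_k-\big[g(x_k)-Dx_k\big]-(D_k-D)s_k. \tag{3.2}$$

**Lemma 2.** *Let $(f,F)$ be regular. If $\|x_{k-1}\|$, $\|x_k\|$ and $\delta_k$ are small enough and $x_{k+1}\in\mathbb B_a$, then*

$$\|x_{k+1}\|\le C\|x_k\|,\qquad \|x_k\|\le C\|s_k\|.$$

*Proof.* Take $D=D_k$ in (3.2). By (2.2) and Lemma 1,

$$\|x_{k+1}\|\le C\|x_k\|+\kappa\delta_k(\|x_k\|+\|x_{k+1}\|),$$

which gives the first bound. Next take $D=[x_k,0;g]$, so that $g(x_k)=Dx_k$. Lemma 1 now gives $\|x_{k+1}\|\le\frac12\|x_k\|+C\|s_k\|$. Since $\|x_k\|\le\|x_{k+1}\|+\|s_k\|$, the second bound follows. □

We now normalize the data of Theorem 1. After moving a linear term from $b\varphi$ to $L$, we may assume $0\in\partial\varphi(0)$. By (2.1),

$$\mathcal D=\{L+bd^T:d\in\Delta\},$$

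where $\Delta=\partial\varphi(0)$ in case (M), and $\Delta$ is the smallest box containing $\partial\varphi(0)$ in case (C). Under (ii), $\Delta=\partial\varphi(0)$ in both cases, and convexity gives

$$\varphi(x)-d^Tx\ge0\qquad(x\in\mathbb R^n,\ d\in\Delta). \tag{3.3}$$

Let $S$ be the localization of $G_L^{-1}$, and put $v_\sigma=S'(0;-\sigma b)$ for $\sigma=\pm1$. We claim that

$$c\le1-\sigma d^Tv_\sigma\le C\qquad(d\in\Delta,\ \sigma=\pm1). \tag{3.4}$$

Suppose that the middle expression vanishes for some $d$ and $\sigma$. Then $v_\sigma\ne0$. For $t\downarrow0$, the point $x(t)=S(-\sigma tb)=tv_\sigma+o(t)$ satisfies

$$G_{L+bd^T}(x(t))\ni(d^Tx(t)-\sigma t)b=o(t),$$

contrary to Lemma 1. The expression equals $1$ at $d=0$, and $\Delta$ is compact and convex, so (3.4) follows.

Finally, let $\omega(r)$ be the supremum of

$$\frac{\|f(x)-f(0)-Mx\|}{\|x\|},\qquad\frac{\|g(x)-H(x)\|}{\|x\|},\qquad\frac{\|S(-\sigma tb)-tv_\sigma\|}{t}$$

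over $0<\|x\|\le r$, $0<t\le r$ and $\sigma=\pm1$. Then $\omega(r)\to0$ as $r\to0$.

The next lemma shows that the iterates follow the two rays $\mathbb R_+v_{\pm1}$. On these rays we adapt the scalar sign argument of [13].

**Lemma 3.** *Under the assumptions of Theorem 1, suppose that $\|x_{k-1}\|$, $\|x_k\|$ and $\delta_k,\dots,\delta_{k+m-1}$ are small enough, and that $x_{k+1},\dots,x_{k+m}\in\mathbb B_a$. Then $\|x_{k+m}\|\le C\varepsilon$, where*

$$\varepsilon=\Big(\omega(C\|x_k\|)+\max_{k\le j<k+m}\big(\delta_j+\operatorname{dist}(D_j,\mathcal D)\big)\Big)\|x_k\| .$$

*Proof.* By Lemma 2, $x_j=O(\|x_k\|)$ for $k\le j\le k+m$. For $k\le j<k+m$, let $L+bd_j^T$ be a point of $\mathcal D$ nearest to $D_j$, and set

$$\theta_j(x)=\varphi(x)-d_j^Tx,\qquad \eta_j=\varphi(x_j)+d_j^Ts_j .$$

Let $\sigma_j=1$ if $\eta_j\ge0$, and $\sigma_j=-1$ otherwise. The functions $\theta_j$ are positively homogeneous and uniformly Lipschitz.

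With $D=L$, formula (3.2) gives $G_L(x_{j+1})\ni-\eta_jb+O(\varepsilon)$. Hence

$$x_{j+1}=|\eta_j|v_{\sigma_j}+O(\varepsilon). \tag{3.5}$$

By Lemma 2, it therefore suffices to find one index $j$ with $\eta_j=O(\varepsilon)$.

Since $\theta_j(x_j)=\eta_j-d_j^Tx_{j+1}$, we have

$$\theta_j(x_j)=(1-\sigma_jd_j^Tv_{\sigma_j})\,\eta_j+O(\varepsilon). \tag{3.6}$$

For $j\ge k+2$, the secant equation for $D_j$ gives $\theta_j(x_j)=\theta_j(x_{j-1})+O(\varepsilon)$. Together with (3.5), this yields

$$\theta_j(x_j)=|\eta_{j-1}|\,\theta_j(v_{\sigma_{j-1}})+O(\varepsilon)=|\eta_{j-2}|\,\theta_j(v_{\sigma_{j-2}})+O(\varepsilon). \tag{3.7}$$

*Step 1: if $\sigma_{j-2}=\sigma_{j-1}$, then $\eta_j=O(\varepsilon)$.* Let $v=v_{\sigma_{j-1}}$. By (3.7),

$$(|\eta_{j-1}|-|\eta_{j-2}|)\,\theta_j(v)=O(\varepsilon).$$

If $v\ne0$, the bound $\|x_{j-1}\|\le C\|s_{j-1}\|$ and (3.5) give

$$|\eta_{j-2}|\le C\,\big||\eta_{j-1}|-|\eta_{j-2}|\big|+C\varepsilon .$$

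Thus $|\eta_{j-2}|\theta_j(v)=O(\varepsilon)$, which is also true if $v=0$. Now (3.7), (3.6) and (3.4) give $\eta_j=O(\varepsilon)$.

*Step 2: $\eta_j\ge-C\varepsilon$ for $j=k+m-3$ and $j=k+m-2$.* Under (ii), this follows from (3.3), (3.4) and (3.6).

Under (i), $S$ is linear, so $v_{-1}=-v_1$. Replacing $(b,\varphi)$ by $(-b,-\varphi)$ at the outset if necessary, we may assume $\varphi(v_1)+\varphi(-v_1)\ge0$. This sum equals $\theta_j(v_1)+\theta_j(v_{-1})$, so one of these two numbers is nonnegative.

Both indices $j$ are at least $k+2$. If $\sigma_{j-2}\ne\sigma_{j-1}$, then (3.7) gives $\theta_j(x_j)\ge-C\varepsilon$, and so $\eta_j\ge-C\varepsilon$. If the signs agree, Step 1 applies.

*Step 3.* If one of the two numbers $\eta_j$ in Step 2 is negative, it is $O(\varepsilon)$. Otherwise their signs agree, and Step 1 gives $\eta_{k+m-1}=O(\varepsilon)$. □

*Proof of Theorem 1.* Part a) follows from Lemmas 2 and 3 and (2.2).

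For b), write (1.3) as

$$G_{D_k+A_k-M}(x_{k+1})\ni(A_k+D_k)x_k+f(0)-f(x_k)-g(x_k).$$

By Lemma 1, this has exactly one solution in $\mathbb B_a$ when $x_{k-1}$, $x_k$ and $A_k-M$ are small. While the iterates remain in a small enough ball and $\rho$ is small, Lemmas 2 and 3 give $\|x_{k+1}\|\le C\|x_k\|$ and $\|x_{k+m}\|\le\frac12\|x_k\|$. By induction,

$$\|x_{1+im+j}\|\le C^j2^{-i}\|x_1\|\qquad(i\ge0,\ 0\le j<m).$$

For small $\rho$ these bounds keep the iterates in that ball. □

**Corollary 1.** *Under the assumptions of Theorem 1, choose the iterates in $\mathbb B_a$ and let $\xi\in(0,1]$.*

*a) Method (1.2) converges from all $x_0,x_1$ near $0$ and satisfies (3.1).*

*b) If $f'$ is $\xi$-Hölder, the same holds for (1.3) with $A_1$ near $M$ and Broyden's update*

$$A_{k+1}=A_k+\big(f(x_{k+1})-f(x_k)-A_ks_k\big)s_k^T/\|s_k\|^2 .$$

*c) If $f'$ is $\xi$-Hölder, $g$ is piecewise $C^{1,\xi}$ and $F$ is polyhedral, then the sequences in a) satisfy $\|x_{k+m}\|\le C\|x_k\|\,\|x_{k-1}\|^\xi$ for large $k$. If moreover $g$ is piecewise affine, then $\|x_{k+m}\|\le C\|x_k\|^{1+\xi}$.*

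*Proof.* a) The bound in Theorem 1 b) keeps $f'(x_k)$ within $\rho$ of $M$ and gives $\delta_k\to0$.

b) If $s_k=0$, then $x_k=0$ by Lemma 2 and the method stops. Otherwise we use the bounded deterioration argument of [2]. In the Frobenius norm,

$$\|A_{k+1}-M\|_F^2=\|A_k-M\|_F^2-\delta_k^2+\frac{\|f(x_{k+1})-f(x_k)-Ms_k\|^2}{\|s_k\|^2}.$$

By Theorem 1 b), the last terms sum to at most $C\|x_1\|^{2\xi}$. Induction gives $\|A_k-M\|\le\rho$ for all $k$, and then $\sum\delta_k^2<\infty$.

c) The set $\partial g(x)$ is the convex hull of the Jacobians of the pieces essentially active at $x$ [16]. For small $x$, these pieces are essentially active at $0$. So every $V\in\partial g(x)$ satisfies

$$\operatorname{dist}(V,\partial g(0))=O(\|x\|^\xi),\qquad g(x)-Vx=O(\|x\|^{1+\xi}).$$

Integrating $\frac{d}{dt}(g(tx)/t)$ over $(0,1]$ gives $g(x)-H(x)=O(\|x\|^{1+\xi})$. As $S$ is piecewise affine, $\omega(r)=O(r^\xi)$.

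Also $\delta_j=O(\|x_j\|^\xi)$ and $\operatorname{dist}(D_j,\mathcal D)=O(\|x_{j-1}\|^\xi)$. This distance vanishes near the solution if $g$ is piecewise affine. Lemma 3 now gives both estimates. □

## 4 Converse theorem

In this section we do not assume (2.1). When (M) is used, we assume that $g$ is semismooth at $0$. We call a sequence of nonzero vectors *slow* if, for some $c>0$,

$$c\|x_k\|\le\|x_{k+1}\|\le\tfrac12\|x_k\|\qquad\text{for all }k .$$

A slow sequence converges to $0$, but not R-superlinearly.

**Theorem 2.** *a) If the kink rank is at least two, there is a regular pair $(f,0)$ for which (1.2) generates a slow sequence.*

*b) Suppose that the kink rank is one and $H$ has no representation as in Theorem 1 (ii). Then there is a regular pair $(f,N_K)$, with $K$ a half-space, for which (1.2) generates a slow sequence.*

*In both cases the Lipschitz constants of the maps $G_D^{-1}$, $D\in\mathcal D$, can be made arbitrarily small. If $g=H$, then $f$ can be taken linear.*

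We construct periodic orbits of a homogeneous model and then correct $f$ to realize them. Define, when the limit exists,

$$\Lambda(x,y,z)=\lim_{t\downarrow0}\Big(\frac{g(ty)}t+[tx,ty;g](z-y)\Big).$$

In case (M), let $U$ be the set of nonzero points at which $H$ is differentiable, and put $D(u)=H'(u)$. In case (C), let $U$ be the set of points with no zero coordinate, and put $D(u)=[u,0;H]$. In both cases $U$ is a cone of full measure, $D(tu)=D(u)$ for $t>0$, and $D(u)u=H(u)$. Set

$$E(u,v)=H(v)-D(u)v .$$

**Lemma 4.** *In case (C), $\Lambda(x,y,z)=H(y)+[x,y;H](z-y)$ whenever $x^j\ne y^j$ for all $j$. In case (M), $\Lambda(x,y,z)$ exists whenever $z\in\operatorname{span}\{x,y\}$. In both cases,*

$$\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\Lambda(u,\varepsilon v,\varepsilon^2u)=E(u,v)\qquad(u\in U,\ v\in\mathbb R^n). \tag{4.1}$$

*If $H=L+b\varphi$, then $\Lambda(x,y,z)-Lz\in\mathbb Rb$ for these triples.*

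*Proof.* In case (C), the formula follows from $g(tw)/t\to H(w)$. Then (4.1) follows from the continuity of $[x,y;H]$ at $(u,0)$.

In case (M), write $y=x_\tau+(1-\tau)(y-x)$. Semismoothness gives

$$[tx,ty;g]\,ty=\int_0^1g(tx_\tau)\,d\tau+\int_0^1(1-\tau)\frac{d}{d\tau}g(tx_\tau)\,d\tau+o(t).$$

Integrating by parts, we find

$$[tx,ty;g]\,y\to2\int_0^1H(x_\tau)\,d\tau-H(x). \tag{4.2}$$

The secant equation then gives the limit of $[tx,ty;g]x$, so $\Lambda$ exists as claimed. For $x=u$ and $y=\varepsilon v$, the right-hand side of (4.2) divided by $\varepsilon$ is

$$2\int_0^1\frac{H((1-\tau)u+\tau\varepsilon v)-H((1-\tau)u)}{\varepsilon}\,d\tau .$$

This tends to $H'(u)v$ by dominated convergence. The contribution of $z=\varepsilon^2u$ to $\Lambda$ is $O(\varepsilon^2)$, so (4.1) holds.

In both cases the formulas show that $w^T\Lambda(x,y,z)=w^TH(z)$ whenever $w^TH$ is linear. This proves the last assertion. □

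**Lemma 5.** *Let $F\equiv0$, or let $F=N_K$ for a closed convex cone $K$. Let $\{z_k\}$ be a slow sequence with $z_{k+p}=\vartheta z_k$ for some $p\ge1$ and $\vartheta>0$. Suppose that, for some matrix $M$,*

$$Mz_{k+1}+\Lambda(z_{k-1},z_k,z_{k+1})+F(z_{k+1})\ni0\qquad(k\ge1). \tag{4.3}$$

*Then there is a $C^1$ map $f$ with $f(0)=0$ and $f'(0)=M$ for which a tail of $\{z_k\}$ satisfies (1.2).*

*Proof.* Up to positive scaling, only $p$ triples occur in (4.3). Therefore

$$r_k:=g(z_k)+[z_{k-1},z_k;g](z_{k+1}-z_k)-\Lambda(z_{k-1},z_k,z_{k+1})=o(\|z_k\|).$$

Let $\chi$ be smooth, supported in $\mathbb B_1$ and equal to $1$ near $0$. For a large $k_0$, put

$$f(x)=Mx-\sum_{k\ge k_0}\chi\Big(\frac{4(x-z_k)}{\|z_k\|}\Big)r_k .$$

The supports are disjoint. The $k$-th term is $o(\|z_k\|)$ and its derivative is $o(1)$, so $f$ is $C^1$ with $f'(0)=M$. Since $f(z_k)=Mz_k-r_k$ and $f'(z_k)=M$, inclusion (1.2) reduces to (4.3). □

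If $g=H$, the expressions defining $\Lambda$ in Lemma 4 do not depend on $t$. Then $r_k=0$ and $f$ is linear.

**Lemma 6.** *Let $H=L+b\varphi$ with $b\ne0$, and write $E(u,v)=e(u,v)b$. If $e(u,v)e(v,u)\ge0$ for all $u,v\in U$, then $H$ has a representation as in Theorem 1 (ii).*

*Proof.* We have $D(u)=L+b\,d(u)^T$, where $d(u)^Tu=\varphi(u)$. Hence

$$e(u,v)=\varphi(v)-\varphi(u)-d(u)^T(v-u).$$

*Step 1: $d=\nabla\varphi$ at every point of $U$ where $\varphi$ is differentiable.* In case (M) this is the definition. In case (C), $d$ is continuous on the open set $U$. For $v=u+t\zeta$ we get

$$e(u,v)e(v,u)=-t^2\big((\nabla\varphi(u)-d(u))^T\zeta\big)^2+o(t^2),$$

which proves the assertion.

*Step 2: $\varphi$ is convex or concave on each line.* By continuity it suffices to treat almost every line. So let $\gamma(t)=\varphi(x+t\zeta)$, where Step 1 applies at $x+t\zeta$ for all $t$ in a set $T$ of full measure. The hypothesis says that, for $s<t$ in $T$, the slope of the chord of $\gamma$ over $[s,t]$ lies between $\gamma'(s)$ and $\gamma'(t)$.

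Suppose that $\gamma'$ is not monotone on $T$. After subtracting a linear function and possibly changing sign, there are $s<r<t$ in $T$ with $\gamma'(s),\gamma'(t)<0<\gamma'(r)$. Choose $s<r_1<r_2<t$ with $\gamma(r_1)<\gamma(r_2)$. Let $T_-=\{\tau\in T:\gamma'(\tau)<0\}$, and put

$$s_*=\sup\big(T_-\cap(-\infty,r_1]\big),\qquad t_*=\inf\big(T_-\cap[r_2,\infty)\big).$$

Then $\gamma(s_*)\le\gamma(r_1)<\gamma(r_2)\le\gamma(t_*)$. Points of $T_-$ close to $s_*$ and $t_*$ give a chord of positive slope with negative derivatives at both ends, a contradiction.

*Step 3: $\varphi$ or $-\varphi$ is convex.* The asymptotic slopes of $\gamma$ at $+\infty$ and $-\infty$ differ by $J(\zeta)=\varphi(\zeta)+\varphi(-\zeta)$. So $\varphi$ is convex on all lines of direction $\zeta$ if $J(\zeta)\ge0$, and concave on them if $J(\zeta)\le0$. In particular, $J(\zeta)=0$ exactly when $\varphi(x+t\zeta)=\varphi(x)+t\varphi(\zeta)$ for all $x$ and $t$. Thus the zeros of $J$ form a subspace.

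If $J(\zeta)>0>J(\zeta')$, then $J$ vanishes inside both segments $[\zeta,\zeta']$ and $[\zeta,-\zeta']$. The span of these two zeros contains $\zeta$, which is impossible. So $J$ has one sign. Replacing $(b,\varphi)$ by $(-b,-\varphi)$ if necessary, $\varphi$ is convex. This settles case (M).

*Step 4.* In case (C), the $j$-th component of $d(u)$ depends only on $u^1,\dots,u^j$. By Step 1, $\partial_i\partial_j\varphi=0$ in the sense of distributions for $i>j$. Hence $\varphi$ is a sum of functions of one coordinate. Being convex and positively homogeneous, it is a linear function plus $\sum_jc_j|x^j|$ with $c_j\ge0$. □

*Proof of Theorem 2.* **a)** There is a linear map $\pi:\mathbb R^n\to\mathbb R^2$ such that no nontrivial combination of the components of $\pi H$ is affine. By Proposition 1, the same is true on some line, and hence on all nearby lines. By Fubini's theorem we can choose such a line so that it spans a plane $P$ through $0$, almost all of whose points lie in $U$.

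Put $\hat H=\pi H|_P$ and $\hat D(u)=\pi D(u)|_P$. Then

$$w^T\hat H\text{ is not linear for any }w\ne0, \tag{4.4}$$

and

$$\pi E(u,v)=\big(\hat D(v)-\hat D(u)\big)v\qquad(u,v\in U\cap P). \tag{4.5}$$

We shall solve (4.3) with $F\equiv0$ and $M=-(\varepsilon W)^{-1}$, where $W$ is invertible and stays bounded as $\varepsilon\downarrow0$. Then $\|(M+D)^{-1}\|=O(\varepsilon)$ for $D\in\mathcal D$, and Lemma 5 completes the proof.

*Case 1: $\hat D(v)-\hat D(u)$ is invertible for some linearly independent $u,v\in U\cap P$.* By (4.5), $E(u,v)$ and $E(v,u)$ are independent. By (4.1), for small $\varepsilon$ there is a bounded invertible $W$ with

$$W\Lambda(u,\varepsilon v,\varepsilon^2u)=\varepsilon u,\qquad W\Lambda(v,\varepsilon u,\varepsilon^2v)=\varepsilon v .$$

The sequence $u,\varepsilon v,\varepsilon^2u,\varepsilon^3v,\dots$ satisfies (4.3).

*Case 2: there is no such pair.* Let $U_P$ be the set of points of $U\cap P$ that are Lebesgue points of $\hat D$ in $P$. By approximation, $\hat D(v)-\hat D(u)$ is singular for all $u,v\in U_P$, including parallel ones.

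Fix $u_0\in U_P$. Two matrices of rank one have a difference of rank at most one only if they share their range or their kernel. It follows that the nonzero maps $\hat D(u)-\hat D(u_0)$ all have the same range or all have the same kernel. A common range would contradict (4.4), because $\hat H(u)=\hat D(u)u$. Hence there is a nonzero linear functional $q$ on $P$ such that, for $u\in U_P$ with $q(u)\ne0$,

$$\hat D(u)=\hat D(u_0)+h(u)\,q,\qquad h(u)=\frac{\hat H(u)-\hat D(u_0)u}{q(u)}\in\mathbb R^2 .$$

Choose a basis $p_1,p_2$ of $P$ with $q(p_1)=0$ and $q(p_2)=1$. The second formula defines continuous curves $h_\pm(t)=h(\pm(tp_1+p_2))$. By (4.4), no affine line contains both curves.

In case (M), $\hat D=\hat H'$, so $\hat H-\hat D(u_0)$ is constant in the direction $p_1$. Both curves are then constant, which is impossible. So we are in case (C), and $U_P=U\cap P$.

We claim that there are a sign $\sigma$ and numbers $t_1,t_2,t_3$, with $t_2$ strictly between $t_1$ and $t_3$, such that

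$$h_\sigma(t_1),\quad h_\sigma(t_2),\quad h_{-\sigma}(t_3)\quad\text{are not collinear.} \tag{4.6}$$

Suppose not. Then $h_\sigma(s)$, $h_\sigma(t)$ and $h_{-\sigma}(r)$ are collinear whenever $s<t$ and $r\notin[s,t]$. If one curve is constant, both therefore lie on one line, which has been excluded.

Otherwise take any $r_1,r_2$ with $h_-(r_1)\ne h_-(r_2)$, and let $\ell$ be the line through these two points. On each component of $\mathbb R\setminus\{r_1,r_2\}$, the curve $h_+$ is constant or lies in $\ell$. Being continuous and nonconstant, it lies entirely in $\ell$. Thus $\ell$ does not depend on $r_1,r_2$, and it contains $h_-$ too. This contradiction proves the claim.

Set $(\sigma_1,\sigma_2,\sigma_3)=(\sigma,\sigma,-\sigma)$ and $u_i=\sigma_i(t_ip_1+p_2)$, with indices modulo $3$. Since (4.6) is an open condition, we may assume $u_i\in U$. By (4.5),

$$\pi E(u_{i-1},u_i)=\sigma_i\big(h(u_i)-h(u_{i-1})\big).$$

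These three vectors are pairwise independent, and they satisfy the linear relation with coefficients $\sigma_i$. Because $t_2$ lies strictly between $t_1$ and $t_3$, there are also $\lambda_i^0>0$ with $\sum_i\sigma_i\lambda_i^0u_{i+1}=0$.

For $\lambda$ in a small closed cube around $\lambda^0$, put

$$E_i=H(u_i)+[u_{i-1},\varepsilon\lambda_{i-1}u_i;H]\,(\varepsilon\lambda_iu_{i+1}-u_i).$$

These vectors are continuous in $\lambda$ and tend uniformly to $E(u_{i-1},u_i)$ as $\varepsilon\downarrow0$. So there is a relation $\sum_i\nu_i(\lambda)\pi E_i=0$ with $\nu_i$ continuous and $\nu_i\to\sigma_i$ uniformly. For small $\varepsilon$, Brouwer's theorem gives a point of the cube with $\lambda_i=\sigma_i\lambda_i^0/\nu_i(\lambda)$ for all $i$.

At this point $\sum_i\nu_i\lambda_iu_{i+1}=0$. Hence there is a matrix $W$, factoring through $\pi$ and bounded independently of $\varepsilon$, such that

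$$WE_i=\lambda_iu_{i+1}\qquad(i=1,2,3). \tag{4.7}$$

It remains to make $W$ invertible. If the $E_i$ are dependent, $W$ is injective on their span. If they are independent, keep $\varepsilon$ and $\lambda$ fixed and move $u_3$ slightly out of $P$. The $E_i$ vary continuously, so a small change of $W$ restores (4.7), and $W$ is again injective on their span. In either case, a small change on a complement of that span makes $W$ invertible.

Define $z_k=\rho_ku_k$ with $\rho_0=1$ and $\rho_{k+1}=\varepsilon\lambda_k\rho_k$. Then $\Lambda(z_{k-1},z_k,z_{k+1})=\rho_kE_k$, and (4.7) gives (4.3).

**b)** By Lemma 6 there are $u,v\in U$ with $e(u,v)e(v,u)<0$. They are independent. Indeed, for parallel vectors both factors are nonnegative multiples of $\varphi(u)+\varphi(-u)$. By Lemma 4,

$$\Lambda(u,\varepsilon v,\varepsilon^2u)=\varepsilon^2Lu+\varepsilon\alpha b,\qquad\Lambda(v,\varepsilon u,\varepsilon^2v)=\varepsilon^2Lv+\varepsilon\beta b,$$

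where $\alpha\to e(u,v)$ and $\beta\to e(v,u)$ as $\varepsilon\downarrow0$.

Choose $p\in\operatorname{span}\{u,v\}$ with $p^Tv=0<p^Tu$. After exchanging $u$ and $v$ if necessary, $p$ is not parallel to $b$. Let $K=\{x:p^Tx\ge0\}$. Choose matrices $B$, converging to an invertible matrix as $\varepsilon\downarrow0$, with

$$Bu=-\alpha b,\qquad Bv=p-\beta b,$$

and put $M=\varepsilon^{-1}B-L$. Since $0\in N_K(u)$ and $-p\in N_K(v)$, the sequence $u,\varepsilon v,\varepsilon^2u,\dots$ satisfies (4.3).

Finally, $B^{-1}p=v-(\beta/\alpha)u$. So $p^TB^{-1}p=-(\beta/\alpha)p^Tu$ is positive and bounded away from zero. The inclusion $y\in Bx+N_K(x)$ therefore has the unique solution

$$x=B^{-1}(y+\mu p),\qquad\mu=\frac{\max\{0,-p^TB^{-1}y\}}{p^TB^{-1}p}.$$

Thus $G_L^{-1}$ is single-valued, with Lipschitz constant $O(\varepsilon)$. By the contraction principle, the same holds for every $G_D^{-1}$ with $D\in\mathcal D$. These maps are positively homogeneous, hence directionally differentiable at $0$. Lemma 5 completes the proof. □

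Theorems 1 and 2 together give the classification.

**Corollary 2.** *Assume (2.1) and, in case (M), that $g$ is semismooth at $0$. Call a pair $(f,F)$ fast if every sequence generated by (1.2) that converges to $0$ does so R-superlinearly.*

*a) Every regular pair $(f,0)$ is fast if and only if the kink rank of $g$ is at most one.*

*b) Every regular pair $(f,F)$ is fast if and only if $H=L+b\varphi$, where $\varphi$ is convex in case (M), and $\varphi(x)=\sum_jc_j|x^j|$ with $c_j\ge0$ in case (C).*

Theorem 2 produces one map $f$ and one orbit. For piecewise smooth terms and mean value differences, the failure survives perturbation of both.

**Theorem 3.** *Let $g$ be piecewise $C^1$ with kink rank at least two, let (M) be used, and let $F\equiv0$. For every $\kappa>0$ there are a nonempty open set $\mathcal M$ of invertible matrices with $\|M^{-1}\|<\kappa$ and a nonempty open cone $\mathcal C\subset\mathbb R^n\times\mathbb R^n$ with the following property. For every $C^1$ map $f$ with $f(0)=0$ and $f'(0)\in\mathcal M$, the pair $(f,0)$ is regular, and (1.2) generates a slow sequence from every sufficiently small $(x_0,x_1)\in\mathcal C$.*

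*Proof.* Let $J_1,\dots,J_N$ be the distinct Jacobians at $0$ of the pieces active at $0$. Let $U_0$ be the open cone on which the vectors $J_iu$ are pairwise distinct. The map $H$ is locally linear on $U_0$.

A piece with Jacobian $J_i$ at $0$ can be active at $x$ only if $J_ix=H(x)+o(\|x\|)$. So, if $x$ is small and its direction lies in a fixed compact subset of $U_0$, every piece active at $x$ has Jacobian $H'(x)$ at $0$. Consequently, uniformly for such directions,

$$[x,y;g]-H'(x)\to0\qquad\text{as }x\to0\text{ and }\|y\|/\|x\|\to0. \tag{4.8}$$

By Proposition 1, there is a line along which the jumps of the derivative of $H$ span at least two dimensions. After perturbing it, we may assume that it misses $0$ and that all but finitely many of its points lie in $U_0$. Two consecutive breakpoints on this line have independent jumps. Use these breakpoints as a basis of a plane $P$, with coordinates $(\alpha,\beta)$. On a sector slightly larger than the positive quadrant,

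$$H=\text{a linear map}+b_1\max\{-\alpha,0\}+b_2\max\{-\beta,0\},$$

where $b_1$ and $b_2$ are independent.

Choose $u_1=(-\delta,1)$, $u_2=(1,\tau)$ and $u_3=(1,-\delta)$ in $U_0$, with $\tau>0$ and $\delta>0$ small. Then

$$E(u_1,u_2)=b_1,\qquad E(u_2,u_3)=\delta b_2,\qquad E(u_3,u_1)=\delta b_1+b_2 .$$

Also $u_2=\mu_1u_1+\mu_3u_3$ with $\mu_1,\mu_3>0$. Let $W_0$ have range $P$ and satisfy $W_0b_1=(\mu_3/\delta)u_3$ and $W_0b_2=\mu_1u_1$. With indices modulo $3$, the matrix

$$T_i=W_0\big(H'(u_i)-H'(u_{i-1})\big)$$

maps $u_i$ to a positive multiple of $u_{i+1}$.

The range of $T_2$ lies in $P$, and $T_3(P)=\mathbb Ru_1$. So, for the induced maps $\hat T_i(x)=T_ix/\|T_ix\|$ of the unit sphere, $\hat T_3\hat T_2\hat T_1$ is constant near $u_1/\|u_1\|$.

Let $Q_1$ be a small closed cap around this point. Let $Q_2$ be a thin closed neighborhood of $\hat T_1(Q_1)$, and $Q_3$ a thin closed neighborhood of $\hat T_2(Q_2)$. We can arrange that $Q_i\subset U_0$, that $H'=H'(u_i)$ and $T_ix\ne0$ on $Q_i$, and that

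$$\hat T_i(Q_i)\subset\operatorname{int}Q_{i+1}\qquad(i=1,2,3). \tag{4.9}$$

Now let $M=-(\varepsilon W)^{-1}$, with $W$ invertible and close to $W_0$. Multiplying (1.2) by $-\varepsilon W$ gives

$$\big(I-\varepsilon W(f'(x_k)-M+D_k)\big)x_{k+1}=\varepsilon W\big(g(x_k)-D_kx_k+f(x_k)-f'(x_k)x_k\big).$$

Suppose that the directions of $x_{k-1}$ and $x_k$ lie in $Q_{i-1}$ and $Q_i$, and that $\|x_k\|<\rho\|x_{k-1}\|$. Given $\eta>0$, (4.8) yields

$$\|x_{k+1}-\varepsilon T_ix_k\|\le\eta\,\varepsilon\|x_k\|,$$

provided that $\rho$, $\varepsilon$, $\|W-W_0\|$ and $\|x_{k-1}\|$ are small. Only the last threshold depends on $f$.

For small $\eta$, (4.9) shows that the direction of $x_{k+1}$ lies in $Q_{i+1}$, and

$$c\varepsilon\|x_k\|\le\|x_{k+1}\|\le C\varepsilon\|x_k\| .$$

If $C\varepsilon<\rho\le\frac12$, these conditions propagate and the sequence is slow.

Fix such an $\varepsilon$, small enough also for regularity and for $\|M^{-1}\|<\kappa$. Let $\mathcal M$ be the resulting open set of matrices. Let $\mathcal C$ consist of the pairs with directions in $\operatorname{int}Q_3$ and $\operatorname{int}Q_1$ and with $\|x_1\|<\rho\|x_0\|$. □

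## 5 Examples

In the first two examples, $g$ is a sum of piecewise linear functions of single coordinates. The two divided differences therefore agree along the sequences considered.

*Example 1 (two kinks).* Consider the absolute value system

$$x^1=\varepsilon\big(4|x^1|-|x^2|\big),\qquad x^2=\varepsilon\big(2|x^2|-2|x^1|\big).$$

Up to multiplication by a fixed matrix, which does not affect (1.2), this is the construction of Theorem 3 for $g(x)=(|x^1|,|x^2|)$, $\delta=\frac12$ and $\tau=1$. For every small $\varepsilon>0$, an open set of starting pairs gives slow sequences. Their directions cycle near $(-1,2)$, $(1,1)$ and $(2,-1)$. The semismooth Newton method solves the same system in one step.

*Example 2 (five and three steps are needed).* In $\mathbb R^3$, let $v=(1,2,2)$ and $w=(-2,-1,1)$. Take $F\equiv0$ and

$$f(x)=x+(x^1)^2w,\qquad g(x)=-\varepsilon\big(|x^1|-|x^2|+|x^3|\big)v .$$

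For small $\varepsilon>0$, Theorem 1 (i) applies. A step of (1.2) from $(x,y)$ produces

$$z=\big(I+O(\varepsilon+\|y\|)\big)\big(\varepsilon\,\theta\,v+(y^1)^2w\big),\qquad\theta=\sum_{j:\,x^jy^j<0}(-1)^{j+1}\frac{2|x^j|\,|y^j|}{|x^j|+|y^j|}.$$

Suppose that $\|y\|/\|x\|$ is small, the direction of $x$ is close to that of $u$, and $y/t$ is close to $u'$, where $0<t\ll\varepsilon$. We obtain the following transitions.

| $(u,u')$ | $(v,v)$ | $(v,w)$ | $(w,v)$ | $(v,-v)$ | $(-v,v)$ |
|---|---|---|---|---|---|
| $\theta/t$ | exactly $0$ | near $2$ | near $-2$ | near $2$ | near $2$ |
| direction of $z$ | $w$ | $v$ | $-v$ | $v$ | $v$ |

Each new direction has error $O(\varepsilon+t/\varepsilon)$, independently of the previous errors, and $\|z\|/\|y\|=O(\varepsilon)$. Hence the cycle persists from an open set of small starting pairs.

The first transition is exactly quadratic, and the other four have ratios comparable to $\varepsilon$. Thus $\|x_{k+4}\|\ge c\|x_k\|$ infinitely often, and the R-order is exactly $2^{1/5}$.

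The same computation for $f(x)=x-x^2$ and $g(x)=-\varepsilon|x|$ on $\mathbb R$ gives the sign cycle $+,+,-$ with one quadratic step, in agreement with the scalar theory of [13]. Its R-order is $2^{1/3}$. So neither value of $m$ in Theorem 1 can be lowered, and the last estimate of Corollary 1 c) is sharp for $\xi=1$.

*Example 3 (the divided difference matters).* Let $n\ge2$ and $g(x)=|x^1+x^2|\,b$ with $b\ne0$. For regular equations, both divided differences give R-superlinear convergence. For regular generalized equations, the mean value difference still does. By Theorem 2 b), however, the coordinatewise difference converges only linearly for some linear $f$ and a single linear inequality constraint.

## 6 Conclusions

For semismooth terms satisfying (2.1), the directional derivative of $g$ decides whether the Newton-secant method is R-superlinear for all regular data. Equations tolerate one nonsmooth output direction and no more. Generalized equations also require convexity and, with coordinatewise differences, separability. In these cases the Dennis-Moré theorem of [1] holds in multistep form without its extra hypothesis on the secant error.

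The classification concerns isolated regular solutions and all choices of $f$. A particular problem of higher kink rank, such as a decoupled system, may still be solved superlinearly. We have not characterized such individual problems, nor treated nonisolated solutions under the Aubin property alone.
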